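# Reach-Avoid Certification from Samples of a Lipschitz Black Box Is a Rate–Distortion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many samples are needed to certify a finite-horizon reach-avoid task under a fixed policy. At each stage, part of the closed loop is a black box, known only through noiseless evaluations and a Euclidean Lipschitz bound. For every such system, the logarithm of the smallest sufficient number of samples equals a max-min mutual information, up to a logarithmic term. We evaluate this quantity in two settings.

The first is a nearly affine loop in a bounded polyhedral corridor. It needs full-rank disturbances, slack in the Lipschitz bound, polynomially bounded parameters, and a memory that is short compared with the dimension $n$. A convex program then gives the best certificate obtainable from $e^R$ samples, up to $o(n)$ in $R$ and any fixed relative margin. The Lipschitz and second-order cone certificates of Li et al. are its endpoints $R=0$ and $R=\infty$.

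The second is a large fleet of identical nonlinear robots with bounded black-box outputs. The robots are decoupled but are not known to be, and the task depends continuously on their empirical distribution. The exponent per robot is then a worst-case Shannon rate–distortion function, for all but countably many task thresholds.

**Index Terms**—Reachability, data-driven verification, sample complexity, rate–distortion theory.

## I. Introduction

A learned controller can be trusted with a safety-critical task once it is shown to reach its target safely under every admissible disturbance. Li et al. [1] give two such *reach-avoid (RA) certificates* for a ball of initial states. The first uses one rollout and a Lipschitz constant $L$. It is cheap, but its tube grows like $L^t$. The second uses second-order cone programming (SOCP). Its tube is exact for linear dynamics, but this accuracy requires a trusted model.

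These certificates sit at opposite ends of a scale of knowledge, and evaluating the dynamics or the policy at more points moves a certifier along that scale. This raises a basic question: *what is the least conservative certificate that $N$ evaluations can support?* Gridding gives upper bounds of the form $K^n$. The base $K$ decides the cost, so bounds that agree only up to a factor $C^n$ leave the question open.

We answer it by viewing the samples as a codebook. To exclude a failing trajectory, some sample must describe one of its states accurately enough to expose the next transition as impossible. Certification is therefore lossy compression, with the source chosen by an adversary. Our results are as follows.

1) For every Lipschitz black box and finite horizon, we characterize the smallest number of samples by a mutual information (Section IV). Independent sampling from a suitable distribution is nearly optimal, even among adaptive certifiers that may err.

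2) We introduce a convex certificate $\check V_R$ that joins the two certificates of [1] (Section V). For nearly affine loops that satisfy Assumption 1, a positive margin in $\check V_R$ means that about $e^R$ samples suffice. For short memory and polynomially bounded parameters, a negative margin means that every method needs $e^{R-o(n)}$ samples. The loop may be time-varying and arbitrarily coupled, and the horizon may greatly exceed $n$.

3) For fleets of identical decoupled robots with bounded black-box outputs and aggregate tasks, we find the exact exponent as the fleet grows, at all but countably many thresholds (Section VI). This needs no linearization or convexity of the task.

## II. Related works

**Certification from Lipschitz data.** Samples and a Lipschitz bound are the basis of set-membership identification [2], data-driven Hamilton-Jacobi analysis [3], and trajectory-based stability verification [4]. Our definition of a certificate is data informativity in the sense of [5]. Smith et al. [6] extend [1] with guarantees that hold for most states under a sampling distribution. We require them for all initial states and disturbances.

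**Lower bounds.** Huang et al. [7] bound the width of any sound tube that crosses a data-free region. Sharf [8] bounds the sample complexity of gain estimation for Lipschitz operators. Liu et al. [9] give minimax bounds for estimating reachable sets from trajectory endpoints, with a gap of $2\cdot4^n$ up to logarithms. The closest instance-wise results concern certified Lipschitz optimization [10], [11], where the general upper and lower bounds also differ by a factor exponential in the dimension. As in [11], our lower bounds place a prior on the alternatives and bound the mass that one sample can exclude. We know of no published result that fixes the exponent for RA certification.

**Information theory and relaxations.** The link between covering games and mutual information is due to McEliece and Posner [12]. Theorem 1 combines it with the standard use of $\varepsilon$-nets for hitting sets [13], [14]. The main new content is the evaluation of the game in Theorems 2 and 3. It draws on classical rate–distortion arguments [15], the tilted-information converse [16], and Halmos's unitary dilation [17]. Lemma 2 is related to ellipsoid covering [18]. Our program resembles performance estimation [19] and sequential Gaussian rate–distortion [20]. Here, however, no randomness is assumed in the system: a Gaussian source appears because it is asymptotically the hardest to refute.

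## III. Problem Formulation

We consider a closed loop
$$x_{t+1}=h_t(x_t,y_t,d_t),\qquad y_t=f_t(x_t),\qquad t=0,\dots,T-1,\tag{1}$$
with $x_t\in\mathbb R^n$. The initial state lies in a compact set $\mathcal X_0$, and each disturbance lies in a compact set $\mathcal D$. The maps $h_t$ are known and continuous. The *black boxes* $f_t$ are only known to be *admissible*, that is, $L$-Lipschitz with values in a known closed convex set $\mathcal Y\subseteq\mathbb R^n$. No relation between different stages is assumed. For example, $f_t$ may be the dynamics under the planned control at stage $t$, a model residual, or a neural policy.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural, and $C,c>0$ denote absolute constants.

A *path* $\xi$ is a sequence $(x_t,y_t,d_t)$ that obeys the first equation in (1), with $x_0\in\mathcal X_0$, $d_t\in\mathcal D$ and arbitrary $y_t\in\mathcal Y$. It *succeeds* if $g(\xi)>0$, where $g$ is a given continuous function, and *fails* otherwise. The main example is the RA measure
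$$g(\xi)=\max_{t\le T}\min\Big\{r(x_t),\ \min_{s\le t}c(x_s)\Big\},$$
for a target set $\{r>0\}$ and a constraint set $\{c>0\}$. We assume that some path fails, since otherwise there is nothing to certify.

A *sample* $(t,z)$ reveals $f_t(z)$. A set of samples *certifies* the task if every trajectory of every admissible system that agrees with those samples succeeds. Let $N^*$ be the smallest size of such a set, with $N^*=\infty$ if no finite set certifies.

**Running example, tracking a planned maneuver.** Let $x_t$ be the tracking error, and let $x_{t+1}=f_t(x_t)+d_t$ with $|x_0|\le\epsilon_x$ and $|d_t|\le\epsilon_d$. The true loop is $f_t(x)=\rho x$ with $0\le\rho<1$, but only a bound $L>1$ is known. The Lipschitz certificate of [1] uses the radii
$$\Delta_0=\epsilon_x,\qquad \Delta_{t+1}=L\Delta_t+\epsilon_d.\tag{2}$$
These diverge, although the true error stays bounded.

We use four published facts.

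* **(K)** An $L$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has an $L$-Lipschitz extension to the whole space [21].
* **(M)** Let a real payoff be affine in each of two arguments that range over convex sets. Suppose that the minimizer's set is compact Hausdorff and that the payoff is lower semicontinuous on it. Then $\min\sup=\sup\min$ [22].
* **(N)** Consider a set system of VC dimension at most $d$. With probability at least $1-\beta$, a sample of $C\nu^{-1}(d\log(2/\nu)+\log(1/\beta))$ independent points hits every set of probability at least $\nu$ [13].
* **(G)** Let $b\sim\mathcal N(0,\Sigma)$ and $u>0$. Each of the following events has probability at most $e^{-u}$ [23]:
$$|b|^2>\operatorname{tr}\Sigma+2\|\Sigma\|_F\sqrt u+2\|\Sigma\|u,\qquad |b|^2<\operatorname{tr}\Sigma-2\|\Sigma\|_F\sqrt u .$$

## IV. An Information Measure for Certification

We say that the sample $(t,z)$ *refutes* the path $\xi$ if
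$$\psi_t(\xi,z):=|y_t-f_t(z)|^2-L^2|x_t-z|^2>0.\tag{3}$$

**Lemma 1 (Refutation).** *Each path $\xi$ is a trajectory of an admissible system $f^\xi$ that agrees with $f$ at every sample not refuting $\xi$. A set of samples certifies the task if and only if it refutes every failing path.*

*Proof.* At stage $t$, restrict $f_t$ to the points that do not refute $\xi$, and add the assignment $x_t\mapsto y_t$. By (3), this map is well defined and $L$-Lipschitz. Extend it by (K) and project its values onto $\mathcal Y$. This gives $f^\xi$, so an unrefuted failing path prevents certification. Conversely, no admissible system that agrees with a sample can generate a path refuted by that sample. ∎

Let $\mu$ range over Borel probability measures on the failing paths, and define
$$\nu:=\inf_\mu\ \sup_{(t,z)}\ \mu\{\xi:(t,z)\text{ refutes }\xi\},$$
$$\kappa:=\sup_\mu\ \inf\{I(\xi;Z):\ \xi\sim\mu,\ Z\text{ refutes }\xi\text{ almost surely}\}.$$
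Here $Z$ is a random sample and $I$ is mutual information. The inner infimum is a rate–distortion function whose fidelity criterion is (3).

**Theorem 1 (Cost of certification).** *For every system in Section III,*
$$\log(1/\nu)\le\kappa\le\log N^*,\qquad N^*\le CnT\,\nu^{-1}\log(2/\nu).$$
*In particular, $\kappa\le\log N^*\le\kappa+\log\big(CnT(1+\kappa)\big)$.*

*Moreover, consider an adaptive randomized certifier that makes at most $N$ queries. Suppose that it accepts $f$ with probability at least $2/3$, and accepts each admissible system that has a failing trajectory with probability at most $1/3$. Then $N\ge1/(3\nu)$.*

*Proof.* Suppose that $Z$ refutes $\xi\sim\mu$ almost surely. Under the product of the marginals, refutation has probability at most $\sup_{(t,z)}\mu\{(t,z)\text{ refutes }\xi\}$. Data processing for relative entropy then gives $\kappa\ge\log(1/\nu)$. Given a certifying set of size $N$, let $Z$ be its first element that refutes $\xi$. Then $I(\xi;Z)\le\log N$, so $\kappa\le\log N^*$.

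For the upper bound, assume $\nu>0$ and first take the $T$ samples $(t,0)$. The failing paths that survive satisfy $|y_t-f_t(0)|\le L|x_t|$, so they form a compact set $\Xi$. We may assume that it is nonempty.

Let $\mu$ range over laws on $\Xi$, and let $Q$ range over finitely supported laws on samples. The probability of refutation under $\mu\otimes Q$ is lower semicontinuous in $\mu$, because (3) is an open condition. By (M), some $Q$ refutes every $\xi\in\Xi$ with probability at least $\nu/2$.

At each stage, (3) describes a halfspace in the features
$$\big(z,\ f_t(z),\ |f_t(z)|^2-L^2|z|^2\big)\in\mathbb R^{2n+1}.$$
The sets of refuting samples therefore have VC dimension at most $T(2n+2)$. Now apply (N) and Lemma 1.

Finally, draw $\xi\sim\mu$ and run the certifier on $f$ and on $f^\xi$ with the same coins. The two runs coincide unless a query in the run on $f$ refutes $\xi$. Those queries are independent of $\xi$, so
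$$\tfrac13\le N\sup_{(t,z)}\mu\{(t,z)\text{ refutes }\xi\}.$$
Take the infimum over $\mu$. ∎

If a sampling law refutes each failing path with probability at least $\nu_0$, then $\nu\ge\nu_0$ by Fubini's theorem. To evaluate $N^*$, it therefore suffices to find a sampling law and a prior $\mu$ that match. The next two sections do so.

## V. A New Reach-Avoid Certificate

In this section, coordinates are centered on a nominal trajectory, $\mathcal Y=\mathbb R^n$, and
$$x_{t+1}=F_tx_t+B_ty_t+G_td_t,\qquad |x_0|\le\epsilon_x,\quad|d_t|\le\epsilon_d,$$
with known $n\times n$ matrices. The task is to keep $x_t$ in an open polytope $\mathcal P_t$ for $t=0,\dots,T$, where $\mathcal P_T$ is the target. The polytopes have $M$ faces in total, written $a_i^\top x_{t_i}<1$. Thus $g=\min_i(1-a_i^\top x_{t_i})$.

Let $A_t$ be a linear approximation of $f_t$ with $\|A_t\|<L$. Let $\Phi_{t,s}$ be the transition matrices of $F_t+B_tA_t$. Set
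$$S_t=(L^2I-A_t^\top A_t)^{1/2},\qquad U_t=(I-A_tA_t^\top/L^2)^{1/2},$$
and define coordinates $q_t$ and $p_t$ on a path by
$$y_t=A_tx_t+U_tq_t,\qquad p_t=S_tx_t-A_t^\top q_t/L.$$
Expanding the squares and using $A_t^\top U_t=S_tA_t^\top/L$ gives, for every $z$,
$$|y_t-A_tz|^2-L^2|x_t-z|^2=|q_t|^2-|p_t-S_tz|^2.\tag{4}$$
For a linear black box, the points $S_tz$ are thus codewords. A model error $q_t$ goes undetected exactly when it is no larger than the error of quantizing $p_t$.

This suggests using the distortion–rate function of a Gaussian vector, which we write as
$$D(\Sigma,R):=\min_{W\in\mathcal W_R}\operatorname{tr}(W\Sigma),\qquad \mathcal W_R:=\{0\preceq W\preceq I:\det W\ge e^{-2R}\}.$$
The set $\mathcal W_R$ is convex and compact. The function $D$ is concave and monotone in $\Sigma$. Also, $D(\Sigma,R)\le e^{-2R/n}\operatorname{tr}\Sigma$, with equality when $\Sigma$ is a multiple of $I$.

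All of $x_t,y_t,p_t$ are linear in $w=(x_0,d_0,q_0,\dots,d_{T-1},q_{T-1})$. We call these $2T+1$ vectors the *blocks* of $w$. For $X\succeq0$, let $X[\cdot]$ denote the covariance of a linear function of $w$ when $w$ has covariance $X$. Let $\mathcal F_R$ be the convex set of $X\succeq0$ such that, for all $t$,
$$\operatorname{tr}X[x_0]\le\epsilon_x^2,\qquad \operatorname{tr}X[d_t]\le\epsilon_d^2,\qquad \operatorname{tr}X[q_t]\le D(X[p_t],R).\tag{5}$$
By (4), the last constraint implies $\operatorname{tr}X[y_t]\le L^2\operatorname{tr}X[x_t]$, and the two are equivalent when $R=0$. Hence $\mathcal F_R$ is compact. The *rate-$R$ certificate* is
$$\check V_R:=\min_i\big(1-v_i(R)\big),\qquad v_i(R)^2:=\max_{X\in\mathcal F_R}a_i^\top X[x_{t_i}]a_i.\tag{6}$$
It consists of $M$ convex programs whose size does not depend on $R$.

**Proposition 1 (Endpoints).** *If $F_t=0$ and $B_t=G_t=I$, then $v_i(0)=|a_i|\Delta_{t_i}$, with $\Delta_t$ from (2). In general, as $R\to\infty$, $v_i(R)$ decreases to*
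$$\epsilon_x|\Phi_{t_i,0}^\top a_i|+\epsilon_d\sum_{s<t_i}|G_s^\top\Phi_{t_i,s+1}^\top a_i|.$$

*Proof.* The compact sets $\mathcal F_R$ decrease with $R$, and $X[q_t]=0$ on their intersection. In both cases, the triangle inequality for the root-mean-square norm gives the stated upper bound. It is attained at $X=ww^\top$ for a worst-case $w$. In the first case, align $x_0$ and all $d_t$ with $a_i$ and take $y_t=Lx_t$. In the second, align each of them with its coefficient in $a_i^\top x_{t_i}$. ∎

The first value is the Lipschitz tube of [1]. The second is what the SOCP of [1] computes from an exact linear model.

**Running example (continued).** Let $s=e^{-R/n}$, and let $\|\cdot\|_{\rm ms}$ be the root-mean-square norm. Constraint (5) implies
$$L\|y_t-\rho x_t\|_{\rm ms}\le s\|L^2x_t-\rho y_t\|_{\rm ms}.$$
Squaring and applying the Cauchy–Schwarz inequality gives $\|y_t\|_{\rm ms}\le L_R\|x_t\|_{\rm ms}$, where
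$$L_R=L\,\frac{\rho+sL}{L+s\rho}.$$
Equality is feasible, with $x_t$ isotropic and $y_t=L_Rx_t$. The largest root-mean-square radius $\Delta_t^R$ therefore obeys (2) with $L_R$ in place of $L$. Taking the last $q_t$ independent of the past and parallel to $a_i$ shows that, for $t_i\ge1$,
$$s\,\frac{L^2-\rho^2}{L}\,\Delta^R_{t_i-1}\le \frac{v_i(R)}{|a_i|}\le\Delta^R_{t_i}.$$
For $L=1.05$ and $\rho=0.95$, the tube stays bounded once $e^R\ge2.91^n$. The usual nearest-sample estimate at relative resolution $s$ has growth factor $\rho+sL$, and it requires $s^{-n}>21^n$.

We now show that (6) is optimal. Fix $R\ge0$ and a margin $\eta\in(0,1)$. Let $C_0$ be a sufficiently large absolute constant.

**Assumption 1.** There are $\alpha\in[0,1)$, a *memory* $\tau\ge1$, and $\chi\ge3$ such that:

(i) Each $f_t$ is $\alpha L$-Lipschitz, $f_t(0)=0$, and $\|A_t\|\le\alpha L$.

(ii) The numbers $n$, $T$, $M$, $1/\eta$, $e^{R/n}$, $1/(1-\alpha)$, $L^{\pm1}$, $\epsilon_x^{\pm1}$, $\epsilon_d^{\pm1}$, $\|F_t\|$, $\|B_t\|$ and $\|G_t^{\pm1}\|$ are at most $\chi$. Each $\mathcal P_t$ lies in the ball of radius $\chi$.

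(iii) $\|\Phi_{t,s}\|\le\chi e^{-(t-s)/\tau}$ for $0\le s\le t\le T$.

(iv) $|f_t(z)-A_tz|\le\chi^{-C_0}$ whenever $|z|\le\chi^{C_0}$.

These are properties of the true system. The certifier still knows only that the black boxes are $L$-Lipschitz.

**Theorem 2 (Optimal certificate for each budget).** *Let Assumption 1 hold, and let $\ell=\log\chi$.*

*(a) If $\check V_R\ge\eta$, then $\log N^*\le R+C\ell$.*

*(b) If $\check V_R\le-\eta$, then*
$$\log N^*\ge\log(1/\nu)\ge R-C\big(n^{2/3}\tau^{1/3}\ell+\tau\ell^3/\eta^2\big).$$

If $\chi$ is polynomial in $n$, $\eta$ is fixed, and $\tau=o(n/\log^3n)$, both error terms are $o(n)$. By Theorem 1, part (b) also applies to adaptive randomized certifiers.

**Remark 1.** Condition (iv) holds for linear black boxes. It also holds for black boxes with derivative $A_t$ at the nominal state, once $\epsilon_x$, $\epsilon_d$ and the corridor are shrunk by a small enough common factor. Indeed, we may take that factor as the unit of length, which leaves $\chi$ and $\check V_R$ unchanged. Condition (iii) holds with $\tau=T$ whenever $\|\Phi_{t,s}\|\le\chi/e$. For uniformly exponentially stable loops, it holds with $\tau$ independent of $T$.

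Below, the exponents in $\chi^{\pm O(1)}$ are absolute and do not depend on $C_0$.

Both proofs use the covariance $X^0\in\mathcal F_R$ under which all $q_t$ vanish, while $x_0$ and the $d_t$ are independent, isotropic, and meet their bounds in (5) with equality. By (ii), $X^0[p_t]\succeq\chi^{-O(1)}I$. Every $W\in\mathcal W_R$ has $\operatorname{tr}W\ge ne^{-2R/n}$. Hence there is a $\sigma=\chi^{-O(1)}$ with
$$D(X^0[p_t],R)\ge\sigma^2\quad\text{for all }t.\tag{7}$$

### A. Certification using Gaussian samples

We write $|p|_W=(p^\top Wp)^{1/2}$.

**Lemma 2 (Sampling law).** *Let $W\in\mathcal W_R$ and $0<\delta\le1\le r_0$. There is a law $Q$ on $\mathbb R^n$ such that, for all $|p|\le r_0$,*
$$Q\{\zeta:|p-\zeta|\le|p|_W+\delta\}\ge c\,e^{-R}\delta/r_0.$$

*Proof.* Replace $W$ by $(1-\frac1{2n})W$. This gives $W\prec I$, does not increase $|p|_W$, and at most halves the determinant. Let $\bar b^2=\operatorname{tr}(I-W)$. Let $Q$ be the mixture of the laws
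$$Q_s=\mathcal N\big(0,s^2(W^{-1}-I)\big),\qquad s\text{ uniform on }(0,6r_0/\bar b).$$

Fix $p$. Let $P_s$ be the law of $\zeta=(I-W)p+sb$, where $b\sim\mathcal N(0,I-W)$. Dividing the two densities gives
$$\frac{dQ_s}{dP_s}(\zeta)=\sqrt{\det W}\,\exp\frac{|p-\zeta|^2-|p|_W^2}{2s^2}.$$
This ratio is at least $\sqrt{\det W}$ on the shell $|p|_W\le|p-\zeta|\le|p|_W+\delta$.

Since $\mathbb E|b|^4\le3\bar b^4$, the Paley–Zygmund and Markov inequalities give $\bar b/2\le|b|\le4\bar b$ with probability at least $1/8$. For such $b$, the function $s\mapsto|p-\zeta|=|Wp-sb|$ is $4\bar b$-Lipschitz. It starts at $|Wp|\le|p|_W$ and ends at a value of at least $2r_0\ge|p|_W+\delta$. So $\zeta$ lies in the shell for a set of $s$ of length at least $\delta/(4\bar b)$. The shell therefore has $Q$-measure at least $\sqrt{\det W}\,\delta/(192r_0)$. ∎

*Proof of Theorem 2(a).* Fix a face $i$, and consider the compact convex set
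$$\mathcal K_i=\{X\in\mathcal F_0:a_i^\top X[x_{t_i}]a_i\ge1\}.$$
We ignore faces for which it is empty. We claim that each $X\in\mathcal K_i$ has a stage $t<t_i$ with
$$\operatorname{tr}X[q_t]-D(X[p_t],R)>\eta\sigma^2.$$
Suppose not. Set the blocks $q_t$ with $t\ge t_i$ to zero, which affects neither $x_{t_i}$ nor the earlier stages. By concavity and (7), $(1-\eta)X+\eta X^0\in\mathcal F_R$. Then $v_i(R)^2\ge1-\eta$, contradicting $v_i(R)\le1-\eta$.

The tuples $(\pi_t,\pi_tW_t)_{t<t_i}$, with $\pi$ a probability vector and $W_t\in\mathcal W_R$, form a compact convex set. By (M), there are $\pi$ and $W_{it}\in\mathcal W_R$ such that
$$\sum_{t<t_i}\pi_t\Big(\operatorname{tr}X[q_t]-\operatorname{tr}(W_{it}X[p_t])\Big)\ge\eta\sigma^2\qquad\text{for all }X\in\mathcal K_i.$$

Now take a failing path that no sample $(t,0)$ refutes, so that $|y_t|\le L|x_t|$ for all $t$. Let $i$ be a violated face with the earliest stage. Then $ww^\top\in\mathcal K_i$, so for some $t<t_i$,
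$$|q_t|^2\ge|p_t|_{W_{it}}^2+\eta\sigma^2.$$
Since $x_t\in\mathcal P_t$, we have $|p_t|\le r_0$ for a fixed $r_0=\chi^{O(1)}$. Choose $\delta=\chi^{-O(1)}$ with $2\delta r_0+\delta^2\le\eta\sigma^2/2$. Any $z$ with
$$|p_t-S_tz|\le|p_t|_{W_{it}}+\delta\tag{8}$$
has $|z|\le\chi^{O(1)}$ and makes (4) at least $\eta\sigma^2/2$. By (iv), replacing $A_tz$ with $f_t(z)$ changes (4) by at most $\chi^{O(1)-C_0}$. So $(t,z)$ refutes the path.

For each pair $(i,t)$, draw $z=S_t^{-1}\zeta$, with $\zeta$ from Lemma 2 applied to $W_{it}$. Mix these laws uniformly with the $T$ samples $(t,0)$. The mixture refutes each failing path with probability at least $e^{-R}\chi^{-O(1)}$. Theorem 1 and the bound $R\le n\ell$ complete the proof. ∎

### B. Optimality among all certifiers

**Lemma 3 (Mass excluded by one sample).** *Let $p\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$ with $\Sigma\neq0$. Let $R\ge0$ and $u,\epsilon>0$. There is an event $\mathcal A$ of probability at least $1-e^{-u}$ such that, for all $\zeta$,*
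$$\mathbb P\big(\mathcal A,\ |p-\zeta|^2\le(1+\epsilon)D(\Sigma,R)\big)\le\exp\big(-R+\sqrt{nu}+\epsilon n/2\big).$$

*Proof.* Take $\Sigma=\operatorname{diag}(\lambda_j)$. Choose $\theta>0$ so that $W=\operatorname{diag}(\min\{1,\theta/\lambda_j\})$ has determinant $e^{-2R}$. Then
$$D(\Sigma,R)\le D':=\sum_j\min\{\lambda_j,\theta\}\le n\theta.$$
For each coordinate,
$$\mathbb E\exp\frac{W_{jj}p_j^2-(p_j-\zeta_j)^2}{2\theta}\le\sqrt{W_{jj}}.$$
Indeed, the left side equals $\sqrt{\theta/\lambda_j}$ if $\lambda_j>\theta$. Otherwise it equals $\exp\big(\zeta_j^2(\lambda_j-\theta)/(2\theta^2)\big)\le1$. Multiplying over $j$ gives
$$\mathbb E\exp\frac{|p|_W^2-|p-\zeta|^2}{2\theta}\le e^{-R}.$$
Let $\mathcal A=\{|p|_W^2\ge D'-2\theta\sqrt{nu}\}$, which has the required probability by (G). On the event in the lemma, the last exponent is at least $-\sqrt{nu}-\epsilon n/2$. Apply Markov's inequality. ∎

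A Gaussian path meets the constraints (5) only on average, whereas a counterexample must meet them at every stage. We remove the dominant directions of each block so that its norm concentrates. Short memory ensures that this costs little information.

*Proof of Theorem 2(b).* Set
$$\epsilon=\min\{\eta/10,\ (\tau\ell^3/n)^{1/3}\},\qquad u=\log(20T),\qquad k_0=\lceil16u/\epsilon^2\rceil.$$
Note that $\epsilon\ge\chi^{-O(1)}$.

*Step 1: a well-scaled covariance.* Among the faces with $v_i(R)\ge1+\eta$, choose one with the earliest stage $t^*$. Write $a_i^\top x_{t^*}=\bar a^\top w$.

Let $t<t^*$. Every face $j$ of $\mathcal P_t$ has $v_j(R)<2$. By (ii) and polarity, the convex hull of the origin and these normals $a_j$ contains the ball of radius $1/\chi$. Thus $\|X[x_t]\|\le4\chi^2$ for all $X\in\mathcal F_R$. It follows that $\operatorname{tr}X[q_t]$ and $\operatorname{tr}X[p_t]$ are at most $\chi^{O(1)}$.

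Let $X^*$ attain $v_i(R)$, with $q_t=0$ for $t\ge t^*$. Put $X=(1-\epsilon)X^*+\epsilon X^0\in\mathcal F_R$. Then
$$v^2:=\bar a^\top X\bar a\ge(1-\epsilon)(1+\eta)^2,\qquad \delta_t^2:=D(X[p_t],R)\ge\epsilon\sigma^2.$$

*Step 2: a random failing path.* Let $m=X\bar a/v$. Then $\bar a^\top m=v$ and $mm^\top\preceq X$. Draw $w\sim\mathcal N(0,X)$.

For a block $w_j$, let $\beta_j=\operatorname{tr}X[w_j]$. Let $\Pi_j$ be the orthogonal projection whose kernel is spanned by $m_j$ and the $\min\{k_0,n\}$ leading eigenvectors of $X[w_j]$. Define
$$\tilde w_j=m_j+\Pi_jw_j.$$
We have $|\tilde w_j|^2=|m_j|^2+|\Pi_jw_j|^2$. The covariance of $\Pi_jw_j$ has trace at most $\beta_j-|m_j|^2$ and operator norm at most $\beta_j/k_0$. Its Frobenius norm is therefore at most $\beta_j/\sqrt{k_0}$. By (G), except with probability $e^{-u}$,
$$|\tilde w_j|^2\le(1+\epsilon)\beta_j.\tag{9}$$
Since $\bar a^\top\tilde w-v$ is a centered Gaussian, with probability at least $1/2$ we also have
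$$\bar a^\top\tilde w\ge v>1+\epsilon.\tag{10}$$

Let $\xi$ be the path that follows $\tilde w/(1+\epsilon)$ until it reaches stage $t^*$, and then continues with $y_t=f_t(x_t)$ and $d_t=0$. Under (9) and (10), $\xi$ is a failing path. No sample at a stage $t\ge t^*$ can refute it.

*Step 3: the modification has low rank.* Fix $t<t^*$, and use tildes for quantities computed from $\tilde w$. Each difference $\tilde w_j-w_j$ lies in the fixed subspace $\ker\Pi_j$, of dimension at most $k_0+1$, and has mean norm at most $\chi^{O(1)}$.

Split $\tilde p_t-p_t$ into the contribution of the blocks from stages $t-H,\dots,t$ and a remainder $e_t$. By (iii), $\mathbb E|e_t|\le\chi^{O(1)}e^{-H/\tau}$. For a suitable integer $H=O(\tau\ell)$, Markov's inequality gives, except with probability $e^{-u}$,
$$|e_t|\le\epsilon\delta_t.\tag{11}$$
The recent contribution lies in a fixed subspace of dimension
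$$n_1=O(Hk_0)=O(\tau\ell^2/\epsilon^2).$$
Let $P$ be the orthogonal projection onto its complement. Then $P\tilde p_t=Pp_t+Pe_t$.

*Step 4: the projection loses little rate.* Let $\Sigma=X[p_t]$. Choose $\omega=\chi^{-O(1)}$ in $(0,1)$ with $\omega^2\operatorname{tr}\Sigma\le\epsilon\delta_t^2$, and put $R'=R-n_1\log(1/\omega)$. Then $R-R'=O(\tau\ell^3/\epsilon^2)$, which is within the error term in (b). If $R'<0$, the claim is trivial, so assume $R'\ge0$.

For $W'\in\mathcal W_{R'}$, let $W=PW'P+\omega^2(I-P)$. Because $W'\preceq I$, eigenvalue interlacing gives $\det W\ge\omega^{2n_1}\det W'$. Hence $W\in\mathcal W_R$, and
$$\delta_t^2\le\operatorname{tr}(W\Sigma)\le\operatorname{tr}(W'P\Sigma P)+\epsilon\delta_t^2.$$
Minimizing over $W'$ gives $D(P\Sigma P,R')\ge(1-\epsilon)\delta_t^2>0$. Let $\mathcal A_t$ be the event that Lemma 3 supplies for $Pp_t$, with rate $R'$ and slack $9\epsilon$.

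*Step 5: no sample refutes much of the prior.* Let $\mathcal G$ be the intersection of (9) for all blocks, (10), and (11) and $\mathcal A_t$ for all $t<t^*$. Then
$$\mathbb P(\mathcal G)\ge\tfrac12-5Te^{-u}=\tfrac14.$$

Suppose that $\mathcal G$ holds and that $(t,z)$ refutes $\xi$. By (9) and (iii), the values $x_t,y_t$ on $\xi$ have norm at most $\chi^{O(1)}$. Refutation and (i) give
$$(1-\alpha)L|x_t-z|<|y_t-f_t(x_t)|,$$
so $|z|\le\chi^{O(1)}$. We may therefore apply (iv) and (4). With $\zeta=(1+\epsilon)S_tz$, they give
$$|\tilde p_t-\zeta|^2\le|\tilde q_t|^2+\chi^{O(1)-C_0}.$$
By (5) and (9), $|\tilde q_t|\le(1+\epsilon)\delta_t$. For large $C_0$, we obtain $|\tilde p_t-\zeta|\le(1+2\epsilon)\delta_t$. By (11), Step 4 and $\epsilon\le1/10$,
$$|Pp_t-P\zeta|^2\le(1+3\epsilon)^2\delta_t^2\le(1+9\epsilon)D(P\Sigma P,R').$$

Let $\mu$ be the law of $\xi$ given $\mathcal G$. By Lemma 3, any fixed sample refutes a set of $\mu$-measure at most
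$$4\exp\big(-R'+\sqrt{nu}+9\epsilon n/2\big).$$
Substituting the values of $R'$, $u$ and $\epsilon$ proves (b). ∎

## VI. Certifying Fleets of Nonlinear Robots

Theorem 2 allows arbitrary coupling, but it is local. We now allow arbitrary nonlinearity and use symmetry instead.

Take any system (1) with compact $\mathcal Y$ as the model of one robot, and let $\Omega$ be its compact set of paths. A *fleet* consists of $k$ copies, each with its own initial state and disturbances. The true black box applies $f_t$ to each robot separately. The certifier knows only that the joint map is $L$-Lipschitz with values in $\mathcal Y^k$. It must therefore exclude harmful interactions, such as aerodynamic coupling between drones.

The fleet succeeds if $J(\hat\mu)>b$. Here $\hat\mu$ is the empirical law of the $k$ paths, $J$ is weakly continuous, and $b$ is a threshold. For example, $J$ may be the average RA measure, or the RA measure computed from fleet averages of $r$ and $c$. Let $N_k^*$ be the size of the smallest certificate.

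For a law $\mu$ on $\Omega$, define
$$\mathsf R_t(\mu):=\inf\{I(\xi;Z):\ \xi\sim\mu,\ Z\text{ takes finitely many values},\ \mathbb E\,\psi_t(\xi,Z)>0\}.$$
This is a Shannon rate–distortion function for one robot, with distortion $-\psi_t$. Let
$$\Lambda(b):=\sup_{J(\mu)\le b}\ \min_{t<T}\mathsf R_t(\mu),$$
with $\inf\emptyset=\infty$ and $\sup\emptyset=\log0=-\infty$.

**Theorem 3 (Exact exponent for fleets).** *For a fixed robot model and horizon as above, and every $b$,*
$$\Lambda(b^-)\le\liminf_{k\to\infty}\frac{\log N_k^*}{k}\le\limsup_{k\to\infty}\frac{\log N_k^*}{k}\le\Lambda(b).$$
*Since $\Lambda$ is monotone, the limit exists and equals $\Lambda(b)$ for all but countably many $b$.*

*Proof.* A fleet sample $(t,z^1,\dots,z^k)$ refutes $\boldsymbol\xi=(\xi^1,\dots,\xi^k)$ exactly when $\sum_i\psi_t(\xi^i,z^i)>0$.

*Upper bound.* Let $\bar R>\Lambda(b)$ be finite, and let $J(\mu_0)\le b$. There are a stage $t$, a kernel $K$ from $\Omega$ to a finite alphabet, and a positive law $Q$ on that alphabet such that
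$$\int\sum_zK(z|\xi)\psi_t(\xi,z)\,d\mu>0,\qquad\int\mathrm{KL}\big(K(\cdot|\xi)\,\|\,Q\big)\,d\mu<\bar R\tag{12}$$
at $\mu=\mu_0$. Indeed, take a nearly optimal kernel, let $Q$ be its output law, and discard letters of probability zero.

By approximation in $L^1(\mu_0)$, we may take $K$ continuous in $\xi$. Both integrals are then weakly continuous in $\mu$, so (12) holds with a uniform margin on a neighborhood of $\mu_0$. Finitely many such neighborhoods cover the compact set $\{J\le b\}$.

Given a failing fleet path, choose a triple $(t,K,Q)$ whose neighborhood contains its empirical law. Draw $Z^i\sim K(\cdot|\xi^i)$ independently. The variables $\psi_t(\xi^i,Z^i)$ and $\log(K(Z^i|\xi^i)/Q(Z^i))$ have uniformly bounded variances. By Chebyshev's inequality, for large $k$ and uniformly in the path, with probability at least $1/2$,
$$\sum_i\psi_t(\xi^i,Z^i)>0\qquad\text{and}\qquad\sum_i\log\frac{K(Z^i|\xi^i)}{Q(Z^i)}\le k\bar R.$$
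By a change of measure, $Q^{\otimes k}$ refutes the path with probability at least $e^{-k\bar R}/2$. Mix the finitely many product laws and apply Theorem 1. This gives $\log N_k^*\le k\bar R+O(\log k)$.

*Lower bound.* Fix $\mu$ with $J(\mu)<b$, and draw $\boldsymbol\xi\sim\mu^{\otimes k}$. This path fails with probability tending to one. So for large $k$, any certificate of size $N$ has a stage $t$ whose samples refute $\boldsymbol\xi$ with probability at least $\pi:=1/(2T)$. Pass to a subsequence that attains the lower limit and on which $t$ is constant.

Refutation has positive probability, so $y_t\ne f_t(x_t)$ with positive $\mu$-probability. Taking $Z$ to be a fine quantization of $x_t$ then shows that $\mathsf R:=\mathsf R_t(\mu)$ is finite. Fix $\epsilon>0$ and a kernel $K$ with finite alphabet, information at most $\mathsf R+\epsilon$, and $\mathbb E\psi_t=\delta>0$. Let $Q$ be its output law.

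Using an independent coin, choose an event $\mathcal A$ of probability exactly $\pi$ on which a stage-$t$ sample refutes $\boldsymbol\xi$. On $\mathcal A$, let $\mathbf Z$ be the first such sample. Off $\mathcal A$, draw $Z^i\sim K(\cdot|\xi^i)$ independently. By the law of large numbers in $L^1$,
$$\mathbb E\sum_i\psi_t(\xi^i,Z^i)\ge(1-\pi)k\delta-o(k)>0.$$
The average of the $k$ kernels $\xi^i\mapsto Z^i$ is therefore feasible for $\mathsf R_t(\mu)$. The $\xi^i$ are independent and mutual information is convex in the kernel, so
$$I(\boldsymbol\xi;\mathbf Z)\ge\sum_iI(\xi^i;Z^i)\ge k\mathsf R.$$
On the other hand, conditioning on whether $\mathcal A$ occurs gives
$$\begin{aligned}I(\boldsymbol\xi;\mathbf Z)&\le\log2+\pi\log N+\mathbb E\Big[\mathbf 1_{\mathcal A^c}\sum_i\mathrm{KL}\big(K(\cdot|\xi^i)\|Q\big)\Big]\\&\le\pi\log N+(1-\pi)k(\mathsf R+\epsilon)+o(k).\end{aligned}$$
Hence $\liminf k^{-1}\log N_k^*\ge\mathsf R-\epsilon/\pi$. Let $\epsilon\to0$, and take the supremum over $\mu$ with $J(\mu)<b$. ∎

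## VII. Combining learning and certification

The proof of Theorem 2(a) gives a procedure that can follow any learning method. A learned model selects the sample locations, but it does not have to be trusted.

> **Algorithm 1: Rate-$R$ certification**
>
> **Require:** a learned policy, a bound $L$, a corridor, a margin $\eta$, and $\beta\in(0,1)$.
>
> 1. Roll out the nominal trajectory, and estimate matrices $A_t$ with $\|A_t\|\le\alpha L$.
> 2. Find a small $R$ with $\check V_R\ge\eta$, and choose $\chi$ as in Assumption 1(ii). Stop if there is none.
> 3. Compute the matrices $W_{it}$ of Section V-A.
> 4. For each $(i,t)$, draw $e^R\chi^C\log(2/\beta)$ points $z=S_t^{-1}\zeta$ using Lemma 2.
> 5. Accept if $|f_t(z)-A_tz|\le\chi^{-C_0}$ at every drawn point with $|z|\le\chi^{C_0}$.

By (N), with probability at least $1-\beta$ the drawn points hit every ellipsoid (8) with $|p_t|\le r_0$. This event concerns only the points and the matrices. When it holds, acceptance is a deterministic certificate for any $L$-Lipschitz black box, because the proof used the black box only at the nominal and sampled points. Under Assumption 1(iv), the test in Step 5 passes.

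## VIII. Conclusion and Future Work

We showed that certifying a reach-avoid task from samples of a Lipschitz black box is a rate–distortion problem. We determined its exponent for nearly affine, short-memory loops under Assumption 1, and for large fleets with aggregate tasks. In the first setting, the two certificates of [1] are the ends of one asymptotically optimal trade-off curve, which a convex program computes.

These results quantify the curse of dimensionality but do not remove it. The lower bound in Theorem 2 is aimed at large $n$, its constants are not optimized, and we report no experiments. We also assumed noiseless samples, a separate black box at each stage, and a fixed policy. A natural next problem is to learn the policy that minimizes $\kappa$, so that the cost of certification becomes part of the training objective.
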